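# Worst Case Mode Errors for Bounded Kernels: A Sharp Logarithmic Correction to the Inverse Square Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of Bordelon, Canatar and Pehlevan predicts that kernel regression on $p$ noiseless samples learns an eigenfunction with error $O(p^{-2})$. We determine how much of this prediction survives when the only assumption on the Mercer kernel is $K(x,x)\le1$. Consider the expected error on a normalized eigenfunction, multiplied by its squared eigenvalue. For an unnormalized ridge $0\le\lambda\le1$, its supremum over kernels, input distributions and modes has exact order $p^{-2}\log(2+\min\{p,1/\lambda\})$. For interpolation it equals $(\frac14+o(1))\,p^{-2}\log p$. The same logarithm governs all targets in the kernel's Hilbert space, and it disappears when errors are summed over sample sizes. The lower bound uses the linear kernel and a finite input distribution that depends on $p$ and $\lambda$. The upper bound rests on a dimension-free inequality that replaces the factor $1/\lambda$ of leave-one-out analysis by $\log(2/\lambda)$.

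## 1. Introduction

A formula for learning curves is most useful when one knows which of its consequences hold for every data distribution. Bordelon, Canatar and Pehlevan (2020), abbreviated BCP, proposed an approximate formula for arbitrary kernels. It assigns an error to each eigenmode of the target, and at fixed positive ridge each of these errors decays like $p^{-2}$. The formula also implies a $p^{-2}$ upper bound that stays uniform as the ridge goes to zero, which is the limit relevant to wide networks.

Two standard tools give rigorous bounds for arbitrary bounded kernels. Matrix concentration loses a factor $\log^2p$. Leave-one-out analysis loses a factor $1/\lambda$, and so says nothing about interpolation. Here we find the true loss.

Throughout, labels are noiseless, the target lies in the reproducing kernel Hilbert space (RKHS), and $K(x,x)\le1$. Our results are as follows.

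- The BCP formula lies below a simple envelope. The true learning curve obeys the corresponding bound with no loss when summed over sample sizes.
- At a single sample size, for $0\le\lambda\le1$, the largest possible ratio of the true error to the envelope has order $\log(2+\min\{p,1/\lambda\})$.
- For interpolation this ratio is $(\frac14+o(1))\log p$. This gives the worst case error, with its leading constant, for every source exponent between 1 and 2. In this worst case sense, interpolating noiseless data is worse than using a constant ridge by a factor of order $\log p$.
- The lower bound holds for a single eigenfunction chosen before the sample is drawn. We also give one fixed learning problem for which the formula predicts $O(p^{-2})$, while the true error exceeds that rate by almost $\log p$ infinitely often.

### 1.1 Related Work

Sollich and Halees (2002) showed that the spectrum alone does not determine a Gaussian process learning curve. Formulas of the BCP type have since been proved under concentration assumptions on the features (Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024). Barzilai and Shamir (2024) and Cheng et al. (2024) obtain rates under weaker control of the eigenfunctions. Long, Peng and Wu (2024) give noiseless rates up to logarithmic factors. We assume nothing about the eigenfunctions beyond boundedness of the kernel, and we determine the logarithm.

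Matrix concentration (Tropp, 2012; Rudi et al., 2015) controls all targets at once. A logarithm is known to be necessary for such uniform bounds, because a target can hide in a region that the sample missed (Krieg and Sonnleitner, 2024). That argument chooses the target after seeing the sample, so it does not apply to average learning curves.

The closest result for a fixed target is that of Mourtada and Rosasco (2022). Their leave-one-out argument avoids logarithms at a cost polynomial in $1/\lambda$. Vaškevičius and Zhivotovskiy (2023) show that least squares can be suboptimal for bounded features when labels are misspecified. Our labels are exactly realizable.

Proposition 2 below combines known devices: the leave-one-out argument, the telescoping identity of Zhdanov and Kalnishkan (2013), and a variational bound in the spirit of Opper and Vivarelli (1999). The main contributions are Propositions 3–6. Our use of complex interpolation to compare a matrix sum with an ordered product follows an idea of Sutter, Berta and Tomamichel (2017). The dependence on $\lambda$ was suggested by an analogy with the limits of quantum search (Bennett et al., 1997), although we use no result from that field.

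## 2. Worst Case Learning Curves

### 2.1 Notation and Problem Setup

Let $K(x,x')=\sum_\rho\lambda_\rho\phi_\rho(x)\phi_\rho(x')$ be a Mercer decomposition under the input distribution. The feature vector $\psi(x)$ has entries $\sqrt{\lambda_\rho}\phi_\rho(x)$. We assume
$$K(x,x)=\|\psi(x)\|^2\le1 .$$
Thus $\Lambda=\mathbb E\,\psi\psi^\top=\mathrm{diag}(\lambda_\rho)$ has trace at most one. The target is $f^*=\bar w^\top\psi$ with $\|\bar w\|<\infty$.

Given $p$ independent inputs, kernel regression minimizes $\sum_i(f(x_i)-f^*(x_i))^2+\lambda\|f\|_{\mathcal H}^2$. As in BCP, the sum is not divided by $p$. The case $\lambda=0$ means minimum norm interpolation. Write $\psi_i=\psi(x_i)$ and
$$A=\sum_{i=1}^p\psi_i\psi_i^\top,\qquad S=\lambda(A+\lambda I)^{-1},\qquad r=S\bar w .$$
For $\lambda=0$, $S$ is the orthogonal projection onto $\ker A$. The vector $r$ is the target weight minus the learned weight. Define
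$$E_g(p)=\mathbb E\,r^\top\Lambda r,\qquad J_p=\mathbb E\,\bar w^\top S\bar w .$$
The first quantity is the generalization error. We often use
$$\|r\|^2\le\bar w^\top S\bar w,\qquad r^\top Ar\le\lambda\,\bar w^\top S\bar w. \tag{1}$$

The matrix studied by BCP is $G=\Lambda^{1/2}S\Lambda^{1/2}$. By the error of mode $\rho$ we mean the total error on the target $f^*=\phi_\rho$, which equals $(\mathbb E\,G^2)_{\rho\rho}/\lambda_\rho^2$. The letters $c,C$ denote positive absolute constants.

### 2.2 The Envelope of the Continuous Approximation

Suppose $\kappa>0$ solves $\kappa=\lambda+\sum_\rho\lambda_\rho q_\rho$, where $q_\rho=\kappa/(\kappa+p\lambda_\rho)$. In the notation of BCP, $\kappa=\lambda+t(p)$. Their Proposition 3 predicts
$$E^{\rm th}(p)=\frac{\sum_\rho\bar w_\rho^2\lambda_\rho q_\rho^2}{1-p\kappa^{-2}\sum_\rho\lambda_\rho^2q_\rho^2}.$$
We define the *envelope*
$$\mathcal B(p)=\frac{(1+\lambda)^2}{p}\sum_\rho\frac{\bar w_\rho^2}{1+\lambda+p\lambda_\rho}. \tag{2}$$

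**Proposition 1.** *We have $E^{\rm th}(p)\le\mathcal B(p)$. For $f^*=\phi_\rho$, we have $\lambda_\rho^2\mathcal B(p)\le(1+\lambda)^2/p^2$.*

*Proof.* Since $p\lambda_\rho q_\rho=\kappa(1-q_\rho)$, the denominator of $E^{\rm th}$ equals $(\lambda+\sum\lambda_\rho q_\rho^2)/\kappa$. Cauchy–Schwarz gives $\kappa^2\le(1+\lambda)(\lambda+\sum\lambda_\rho q_\rho^2)$, so this denominator is at least $\kappa/(1+\lambda)$. Now use $\lambda_\rho q_\rho/\kappa\le1/p$, and bound the remaining factor $q_\rho$ using $\kappa\le1+\lambda$. For the second claim, put $\bar w_\rho^2=1/\lambda_\rho$ in (2). ∎

### 2.3 Summed Errors and Fixed Ridge

**Proposition 2.** *For all $p\ge1$ and $\lambda\ge0$, the sequence $J_p$ is nonincreasing and*
$$\sum_{n\ge p}E_g(n)\le(1+\lambda)J_p\le p\,\mathcal B(p). \tag{3}$$
*For $\lambda>0$,*
$$pE_g(p)\le(1+1/\lambda)^2\lambda J_p\le(1+1/\lambda)\,p\,\mathcal B(p). \tag{4}$$

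*Proof.* Adding a sample $\psi$ changes $S$ to
$$S_+=S-\frac{S\psi\psi^\top S}{\lambda+\psi^\top S\psi}, \tag{5}$$
with $0/0=0$. Hence $J_n-J_{n+1}\ge E_g(n)/(1+\lambda)$. Summing gives the first inequality in (3).

Next,
$$\bar w^\top S\bar w=\min_\alpha\Big\{\Big\|\bar w-\sum_i\alpha_i\psi_i\Big\|^2+\lambda\|\alpha\|^2\Big\}.$$
Choose $\alpha_i=a^\top\psi_i$ for a fixed vector $a$. Independence gives
$$J_p\le\|\bar w-p\Lambda a\|^2+(1+\lambda)\,p\,a^\top\Lambda a .$$
Taking $a=((1+\lambda)I+p\Lambda)^{-1}\bar w$ completes (3).

By (5), $\psi^\top r=(1+\psi^\top S\psi/\lambda)\,\psi^\top r_+$. Exchangeability and (1) give $\mathbb E(\psi^\top r_+)^2\le\lambda J_{p+1}/(p+1)$. This proves (4). ∎

For $f^*=\phi_\rho$ and $\lambda>0$, Jensen's inequality gives $E_g\ge(\mathbb E S_{\rho\rho})^2\ge\lambda^2/(\lambda+p\lambda_\rho)^2$. So at fixed positive ridge, every mode error of every bounded kernel has order $p^{-2}$ as $p\to\infty$. What remains is the behavior at small ridge.

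### 2.4 Dependence on the Ridge

Define
$$\Gamma(p,\lambda)=\sup\frac{E_g(p)}{\mathcal B(p)},\qquad \mathcal M(p,\lambda)=\sup\,(\mathbb E\,G^2)_{\rho\rho}.$$
Both suprema range over all kernels and input distributions with $K(x,x)\le1$. The first also ranges over nonzero RKHS targets, and the second over modes. Put
$$m=\min\{p,1/\lambda\},$$
with $m=p$ when $\lambda=0$.

**Proposition 3.** *For all $p\ge1$ and $0\le\lambda\le1$,*
$$c\log(2+m)\le\frac{p^2\mathcal M(p,\lambda)}{(1+\lambda)^2}\le\Gamma(p,\lambda)\le C\log(2+m).$$
*Moreover, for $0<\lambda\le1$ and every RKHS target,*
$$pE_g(p)\le C\log(2/\lambda)\,J_p. \tag{6}$$

The middle inequality follows from Proposition 1. The upper bound on $\Gamma$ follows from (3), from (6), and from the estimate $\Gamma\le C\log(2p)$. The last two are proved in Sections 2 and 3 of the Supplementary Information (SI). The lower bound is proved in Section 3.

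In matrix form, (6) reads
$$\mathbb E\,G^2\preceq\frac{C\log(2/\lambda)}{p}\,\mathbb E\,G .$$
It contains neither a dimension nor a factor $\log p$.

For interpolation we can identify the constant.

**Proposition 4.** *As $p\to\infty$, both $\Gamma(p,0)$ and $p^2\mathcal M(p,0)$ equal $(\frac14+o(1))\log p$. More generally, fix $1\le s\le2$ and $\lambda=0$. The supremum of $E_g(p)$ over kernels and distributions with $K(x,x)\le1$, and targets with $\sum_\rho\bar w_\rho^2\lambda_\rho^{1-s}\le1$, is*
$$\Big(\tfrac14(s-1)^{s-1}(2-s)^{2-s}+o(1)\Big)\frac{\log p}{p^s},\qquad 0^0=1. \tag{7}$$

The upper bounds are proved in SI Section 3, and the lower bounds in Section 3. By (4), ridge $\lambda=1$ achieves $O(p^{-s})$ on the same classes.

The logarithm can occur only at a few sample sizes of any one problem. By (3), at most a fraction $1/t$ of the integers $n\in[p,2p)$ satisfy $E_g(n)>t\,\mathcal B(p)$.

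## 3. A Dot Product Kernel that Attains the Bound

### 3.1 Transfer of Error to Missed Inputs

The example contains many moderately frequent inputs, a few of which the sample misses. One further input ties their average weakly to the target direction. To fit that input, the learner puts large weights on the missed inputs, wherever they happen to be.

**Proposition 5.** *Fix $\xi>0$ and let $m=\min\{p,1/\lambda\}\to\infty$. There is a finitely supported distribution on a unit sphere, depending on $p$ and $\lambda$, with the following property. The kernel $K(x,x')=x^\top x'$ has an eigenfunction of RKHS norm one and eigenvalue $(\xi+o(1))/p$ on which*
$$E_g(p)\ge(1-o(1))\frac{\log m}{4(1+\xi)p}=\Big(\frac14-o(1)\Big)\mathcal B(p)\log m .$$

*Proof.* Set
$$N=\lfloor m/\log^3m\rfloor,\qquad\omega=\log m,\qquad\nu=\omega/N,\qquad L=\log(1/\nu).$$
Then $L\sim\log m$ and $\lambda=o(\nu)$. Let $\alpha,\beta>0$ satisfy $\beta^2=(1+\xi)\nu$ and $\alpha^2+\beta^2=1$.

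Take orthonormal vectors $u,e_1,\dots,e_N,b_1,\dots,b_{p^3}$, and put $\bar e=N^{-1/2}\sum_ae_a$. The inputs are:

| Type | Input | Probability |
|---|---|---|
| 1 | $e_a$ | $L/p$ each |
| 2 | $g=\beta u-\alpha\bar e$ | $\omega/p$ |
| 3 | $(u+\bar e)/\sqrt2$ | $2\alpha\beta\omega/p$ |
| 4 | $\sqrt{\xi/p}\,u\pm\sqrt{1-\xi/p}\,b_k$ | the remainder, spread evenly |

Types 1–3 have total probability $o(1)$. The cross terms between $u$ and $\bar e$ from types 2 and 3 cancel exactly. The cross terms of type 4 cancel by symmetry. Hence $u$ is an eigenvector of $\Lambda$, with eigenvalue $(\xi+o(1))/p$. Take $\bar w=u$.

Let $H$ count the inputs $e_a$ absent from the sample. Its mean is $N(1-L/p)^p\sim\omega$. The absence events are negatively correlated, so its variance is at most its mean. With probability tending to one, all of the following hold:

- $H/N=(1+o(1))\nu$;
- type 2 occurs $n\ge1$ times, and type 3 does not occur;
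- type 4 occurs $n_4=(1-o(1))p$ times, with distinct indices $k$.

Work on this event. Let $S_0$ be the matrix $S$ computed without the type 2 samples. It is block diagonal with respect to the span of the $e_a$. We have $S_0e_a=\sigma_ae_a$, where $\sigma_a=1$ if $e_a$ is absent and $0\le\sigma_a\le\lambda$ otherwise. Also,
$$v:=u^\top S_0u=1-\frac{n_4\xi/p}{n_4\xi/p+1-\xi/p+\lambda}\longrightarrow\frac1{1+\xi}.$$
Therefore
$$\lambda/n+g^\top S_0g=\lambda/n+\beta^2v+\frac{\alpha^2}N\sum_a\sigma_a=(2+o(1))\nu .$$

Now add the type 2 samples, using (5) with $\psi=\sqrt n\,g$. For each absent $e_a$,
$$e_a^\top r=\frac{\alpha\beta v}{(2+o(1))\,\nu\sqrt N}.$$
Since $\Lambda\succeq(L/p)\sum_ae_ae_a^\top$,
$$r^\top\Lambda r\ge\frac Lp\cdot\frac HN\cdot\frac{\alpha^2\beta^2v^2}{(4+o(1))\nu^2}=(1+o(1))\frac{Lv}{4p}.$$
Finally, $\mathcal B(p)\sim1/((1+\xi)p)$. ∎

*Lower bounds in Propositions 3 and 4.* Rescaling the target to unit $L^2$ norm gives
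$$p^2\mathcal M\ge\Big(\frac{\xi}{4(1+\xi)}-o(1)\Big)\log m .$$
Taking $\xi$ large gives the constant $\frac14$.

For bounded $m$, use two orthonormal inputs, one of probability $1/(2p)$. That input is missed with probability at least $1/2$, so $p^2\mathcal M\ge1/8$.

For (7), multiply the target in Proposition 5 by its eigenvalue to the power $(s-1)/2$, and use
$$\sup_{\xi>0}\frac{\xi^{s-1}}{1+\xi}=(s-1)^{s-1}(2-s)^{2-s}. \tag{8}$$

### 3.2 One Problem for Infinitely Many Sample Sizes

**Proposition 6.** *Let $\varepsilon(p)>0$ tend to zero. There is a distribution on the unit sphere of $\ell^2$, and a target for the linear kernel with $\sum_\rho\bar w_\rho^2/\lambda_\rho<\infty$, such that interpolation has*
$$E_g(p)\ge\varepsilon(p)\,p^{-2}\log p$$
*for infinitely many $p$. For this problem, $\mathcal B(p)=O(p^{-2})$.*

*Proof.* For a sample size $p_i$, form a block from types 1–3 with $\xi=\lambda=0$. Add its vector $u_i$ as an input of probability $1/p_i$. The block has total probability $o(1)$, and $u_i$ is an eigenvector with eigenvalue $(1+o(1))/p_i$.

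At sample size $p_i$, the input $u_i$ is absent with probability tending to $1/e$. On that event the preceding calculation applies with $v=1$. Since $4e<11$, the target weight $u_i$ has error at least $\log p_i/(11p_i)$ for large $p_i$.

Choose $p_i$ growing so fast that the block probabilities sum to at most one and $\sum_i\varepsilon(p_i)<\infty$. Place the blocks in orthogonal subspaces, and put the remaining probability on one more orthogonal vector. Set
$$\bar w=\sum_i\sqrt{11\,\varepsilon(p_i)/p_i}\;u_i .$$
Errors add over orthogonal blocks, which gives the lower bound at each $p_i$. The source sum is finite, and (2) gives $\mathcal B(p)\le p^{-2}\sum_\rho\bar w_\rho^2/\lambda_\rho$. ∎

## 4. Conclusion

For bounded kernels and noiseless RKHS targets, the bound implied by the BCP formula holds without loss when summed over sample sizes. At individual sample sizes and ridges $\lambda\le1$, it needs a correction of order $\log(2+\min\{p,1/\lambda\})$, and no larger one.

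These statements concern the envelope (2). For a particular spectrum, the formula may lie far below the envelope, and we do not bound the ratio of the true error to the formula itself. We have also not determined the leading constant in the upper bound at positive ridge.

# Supplementary Information

## SI 1. Reduction to Finitely Many Modes

Truncate the features and the target to their first $M$ coordinates. For a fixed sample, the residual converges to $r$ as $M\to\infty$. For $\lambda>0$ this is continuity of the resolvent. For $\lambda=0$, truncation is eventually injective on the finite-dimensional span of the sample, so the projections converge.

All residuals have norm at most $\|\bar w\|$. Thus $E_g$, $J_p$ and $\mathcal B$ converge, and it suffices to prove the upper bounds in finite dimension.

## SI 2. The Dimension-Free Bound

We prove (6). The plan is to pass a rescaled residual through a product of contractions, one per sample. A vector with small training error and small RKHS norm cannot be contracted much (Lemma 1). Yet the product contracts the residual strongly, even though the residual depends on the same samples (Lemma 4).

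### SI 2.1 The Product

Let $0<\lambda\le1$. Write $J=J_p$, $\tau=2/\lambda$ and $\ell=C_0\log\tau\ge1$, where $C_0$ is a large absolute constant. If $\ell>p$, then $pE_g\le p\,\mathbb E\|r\|^2\le\ell J$ and we are done. So assume $\ell\le p$, and set
$$h=\frac\ell{2p},\qquad W=(I+p\Lambda/\ell)^{1/2},\qquad D=hW^{-2},\qquad V=Wr .$$
Since $pE_g\le\ell\,\mathbb E\|V\|^2$, it suffices to show $\mathbb E\|V\|^2\le CJ$.

Introduce an independent second sample $\psi'_1,\dots,\psi'_p$ and independent fair bits $\epsilon_j\in\{0,1\}$. Define
$$z_j=\epsilon_jW^{-1}\psi_j,\qquad z'_j=(1-\epsilon_j)W^{-1}\psi'_j,\qquad X_j=\tfrac12(z_jz_j^\top+D).$$
Then $0\preceq X_j\preceq I$. Direct calculation and (1) give
$$\mathbb E\,z_jz_j^\top+D=hI,\qquad\sum_jV^\top X_jV\le\ell\,\bar w^\top S\bar w. \tag{SI.1}$$

For complex $\zeta$, let $T_j=I-(1-\zeta)X_j$ and $\Pi(\zeta)=T_p\cdots T_1$. For $x\in[0,1]$, convexity gives $|1-x+x\zeta|^2\le1-x+x|\zeta|^2$. So $T_j$ is a contraction when $|\zeta|\le1$. When $|\zeta|=1/2$,
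$$\|T_jv\|^2\le\|v\|^2-\tfrac34v^*X_jv, \tag{SI.2}$$
and the same holds for the adjoint $T_j^*$.

**Lemma 1.** *For every real vector $V$ and every $a>0$,*
$$\|V\|^2\le\frac1a\sum_jV^\top X_jV+2\cdot16^a\operatorname*{avg}_{|\zeta|=1/2}\|\Pi(\zeta)V\|^2 .$$

*Proof.* We may assume $\|V\|=1$ and $\mu:=\sum_jV^\top X_jV<a$. The polynomial $f(\zeta)=V^\top\Pi(\zeta)V$ satisfies $|f|\le1$ on the unit disc, $f(1)=1$ and $f'(1)=\mu$.

Let $F=\max_{|\zeta|=1/4}|f|$. Hadamard's three circles theorem gives
$$\log|f(t)|\le\frac{\log(1/t)}{\log4}\log F,\qquad\tfrac14\le t<1 .$$
Letting $t\uparrow1$ yields $F\ge4^{-\mu}$. Cauchy–Schwarz on the coefficients of $f$ gives $F^2\le\frac43\operatorname{avg}_{|\zeta|=1/2}|f|^2$. The claim follows from $|f|\le\|\Pi V\|$. ∎

### SI 2.2 Exchanging Samples

From now on fix $|\zeta|=1/2$. For $U\subset\{1,\dots,p\}$, a superscript $U$ denotes evaluation after the map
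$$(\psi_k,\psi'_k,\epsilon_k)\mapsto(\psi'_k,\psi_k,1-\epsilon_k),\qquad k\in U .$$
This map preserves the joint law, and it exchanges $z_k$ and $z'_k$.

Put $s_j=|\psi_j^\top r|+|\psi_j'^\top r|$. From $(A^U+\lambda I)(r^U-r)=(A-A^U)r$ we get $\|r^U-r\|\le\lambda^{-1}\sum_{k\in U}s_k$. Hence $s_j^U\le s_j+\tau\sum_{k\in U}s_k$, and
$$(s_j^U)^2\le\tau^2\,2^{|U|}\Big(s_j^2+\sum_{k\in U}s_k^2\Big). \tag{SI.3}$$
By (1) and (4),
$$\Sigma:=\sum_j\mathbb E s_j^2\le4\tau^2J. \tag{SI.4}$$

For $0\le k<j$, define
$$y_{jk}=T_{k+1}^*\cdots T_{j-1}^*z_j,\qquad y_j=y_{j0}.$$
These vectors have norm at most one. The next lemma is the main step. It shows that $y_j$ decays exponentially even when weighted by the residual at $j$.

**Lemma 2.**
$$\sum_je^{h(j-1)/132}\,\mathbb E\big[s_j^2\|y_j\|^2\big]\le8\tau^3J .$$

*Proof.* **Step 1: expansion over subsets.** Fix $j$. Let $\hat y_{jk}=y_{jk}/\|y_{jk}\|$, taking a fixed unit vector if $y_{jk}=0$. For $1\le k<j$, put
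$$q_k=|z_k^\top\hat y_{jk}|^2,\qquad q'_k=|z_k'^\top\hat y_{jk}|^2,\qquad d_k=\hat y_{jk}^*D\hat y_{jk}.$$
By (SI.2),
$$\|y_j\|^2\le\prod_{k<j}(1-\tfrac38q_k)(1-\tfrac38d_k).$$

Let $\mathbb E'$ average over $\psi'_1,\dots,\psi'_{j-1}$ only. The quantities $s_j$, $y_{jk}$, $q_k$ and $d_k$ do not depend on these variables. The $q'_k$ are independent under $\mathbb E'$, and (SI.1) gives $\mathbb E'q'_k=2(1-\epsilon_k)(h-d_k)$.

Set $\chi=1+h/32$ and $n_j=\sum_{k<j}(1-\epsilon_k)$. Then
$$\chi^{1-\epsilon_k}(1-\tfrac38d_k)\le1+\tfrac1{64}\mathbb E'q'_k .$$
Multiply over $k$, use $(1-\frac38q_k)(1+\frac1{64}q'_k)\le1-\frac38q_k+\frac1{64}q'_k$, and expand. This gives
$$\mathbb E\big[\chi^{n_j}s_j^2\|y_j\|^4\big]\le\sum_{U\subset\{1,\dots,j-1\}}\mathbb E\Big[s_j^2\|y_j\|^2\prod_{k\in U}\frac{q'_k}{64}\prod_{k<j,\ k\notin U}(1-\tfrac38q_k)\Big].$$

**Step 2: exchange on each subset.** Apply the exchange map on $U$ to the term indexed by $U$. Define
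$$b_k(U)=\tfrac38|z_k^\top\hat y_{jk}^U|^2,\qquad\pi_j(U)=\prod_{k\in U}b_k(U)\prod_{k<j,\ k\notin U}(1-b_k(U)).$$
The number $b_k(U)\in[0,1]$ depends on $U$ only through $U\cap(k,j)$. So, with all samples and bits fixed, $\pi_j$ is a probability distribution. It is generated by visiting $k=j-1,\dots,1$ and including $k$ with probability $b_k$.

After the exchange, the two products in Step 1 together equal $24^{-|U|}\pi_j(U)$. By (SI.3),
$$\mathbb E\big[\chi^{n_j}s_j^2\|y_j\|^4\big]\le\tau^2\,\mathbb E\sum_U12^{-|U|}\pi_j(U)\|y_j^U\|^2\Big(s_j^2+\sum_{k\in U}s_k^2\Big). \tag{SI.5}$$
The coefficient of $s_j^2$ inside the expectation is at most one. After summing over $j$, the remaining coefficient of $s_k^2$ is
$$N_k=\sum_{j>k}\sum_{U\ni k}12^{-|U|}\pi_j(U)\|y_j^U\|^2 .$$

**Step 3: the deterministic bound $N_k\le1$.** Write $U'=U\cap(k,j)$, and let $\pi'_j$ be its law under $\pi_j$. By contraction,
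$$b_k(U)\|y_j^U\|^2\le|z_k^\top y_{jk}^{U'}|^2 .$$
Summing out the elements of $U$ below $k$ gives
$$N_k\le\frac1{12}\sum_{j>k}\sum_{U'}12^{-|U'|}\pi'_j(U')\,|z_k^\top y_{jk}^{U'}|^2. \tag{SI.6}$$

Suppose $\pi'_j(U')>0$. Every $l\in U'$ then has $z_l\ne0$, and hence $z'_l=0$. The exchange therefore replaces $T_l^*$ by $T_l^*+\frac{1-\bar\zeta}2z_lz_l^\top$. With $a_{kl}=z_k^\top y_{lk}$ for $k<l$, expanding the product gives
$$z_k^\top y_{jk}^{U'}=\sum_{\{l_1<\dots<l_n\}\subset U'}\Big(\frac{1-\bar\zeta}2\Big)^na_{kl_1}a_{l_1l_2}\cdots a_{l_nj}.$$
The empty subset contributes $a_{kj}$.

We have $|a_{kl}|=|z_l^\top T_{l-1}\cdots T_{k+1}z_k|$. Telescoping (SI.2) along this forward product shows that, for every $k$,
$$\sum_{l>k}|a_{kl}|^2\le\tfrac83\le3 .$$

Apply Cauchy–Schwarz to the $2^{|U'|}$ terms of the expansion, noting $|1-\bar\zeta|\le2$. In (SI.6), use $6^{-|U'|}\le6^{-n}$ and $\sum_{U'}\pi'_j(U')=1$. We obtain
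$$N_k\le\frac1{12}\sum_{n\ge0}6^{-n}\sum_{k<l_1<\dots<l_n<j}|a_{kl_1}|^2\cdots|a_{l_nj}|^2\le\frac1{12}\sum_{n\ge0}6^{-n}3^{n+1}=\frac12 .$$
Thus (SI.5) yields
$$\sum_j\mathbb E\big[\chi^{n_j}s_j^2\|y_j\|^4\big]\le2\tau^2\Sigma .$$

**Step 4: removing the bits.** The variable $s_j$ is independent of the bits, and $(1+\chi^{-1})/2\le e^{-h/66}$. Hence
$$\mathbb E[\chi^{-n_j}s_j^2]\le e^{-h(j-1)/66}\,\mathbb Es_j^2 .$$
Cauchy–Schwarz, in the expectation and then over $j$, bounds the sum in the lemma by $\sqrt2\,\tau\Sigma$. Now apply (SI.4). ∎

### SI 2.3 The Effect of One Sample

Let $\delta_j=r^{\{j\}}-r$ and $\Delta_j=W\delta_j$.

**Lemma 3.** *We have $|y_j^*\Delta_j|\le2\sqrt\ell\,\tau s_j$ and $\sum_j\mathbb E\|\Delta_j\|^2\le20\tau^6J$.*

*Proof.* The vector $(A^{\{j\}}+\lambda I)\delta_j$ has norm at most $s_j$. Hence $\|\delta_j\|\le s_j/\lambda$ and $\delta_j^\top A^{\{j\}}\delta_j\le s_j^2/\lambda$. It follows that
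$$|z_j^\top\Delta_j|\le s_j/\lambda,\qquad\sum_{k<j}\Delta_j^\top X_k\Delta_j\le\ell s_j^2/\lambda^2 .$$
Telescoping gives $y_j=z_j-(1-\bar\zeta)\sum_{k<j}X_ky_{jk}$, and (SI.2) gives $\sum_{k<j}y_{jk}^*X_ky_{jk}\le\frac43$. By Cauchy–Schwarz, $|y_j^*\Delta_j|\le(1+\sqrt{3\ell})s_j/\lambda$. This proves the first claim.

For the second, draw a fresh sample $\psi_{p+1}$ and write $R=(A+\lambda I)^{-1}$. Use the subscript $-j$ for deleting sample $j$, and the subscript $+$ for adding sample $p+1$. Then
$$r_{-j}-r=R_{-j}\psi_j\,(\psi_j^\top r).$$
The rank one update formula gives
$$|\psi_{p+1}^\top R_{-j}\psi_j|\le\tau^2|\psi_{p+1}^\top R_+\psi_j|,\qquad|\psi_j^\top r|\le\tau\big(|\psi_j^\top r_+|+|\psi_{p+1}^\top r_+|\big).$$
By exchangeability of the $p+1$ samples,
$$\mathbb E\big(\psi_{p+1}^\top(r_{-j}-r)\big)^2\le\frac{4\tau^6}{p(p+1)}\,\mathbb E\sum_{i\ne k}(\psi_k^\top R_+\psi_i)^2(\psi_i^\top r_+)^2\le\frac{4\tau^6J}{p^2}.$$
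The last step uses $\sum_k(\psi_k^\top R_+\psi_i)^2\le1/\lambda$, then (1), then $J_{p+1}\le J$.

The differences $r-r_{-j}$ and $r^{\{j\}}-r_{-j}$ have the same law. So $p\sum_j\mathbb E\,\delta_j^\top\Lambda\delta_j\le16\tau^6J$. Also $\sum_j\mathbb E\|\delta_j\|^2\le\tau^2\Sigma\le4\tau^4J$. The claim follows from $\|\Delta_j\|^2=\|\delta_j\|^2+(p/\ell)\,\delta_j^\top\Lambda\delta_j$. ∎

### SI 2.4 Decay of the Product

**Lemma 4.** *For $|\zeta|=1/2$,*
$$\mathbb E\|\Pi(\zeta)V\|^2\le e^{-\ell/528}\big(\mathbb E\|V\|^2+26\sqrt\ell\,\tau^6J\big).$$

*Proof.* Let $v_j=T_{j-1}\cdots T_1V$. This vector is independent of $z'_j$. Exchanging at $j$ and using (SI.1),
$$\mathbb E|z_j^\top v_j^{\{j\}}|^2=\mathbb E|z_j'^\top v_j|^2=\mathbb E\,v_j^*(hI-D)v_j .$$
Since $z_j^\top(v_j^{\{j\}}-v_j)=y_j^*\Delta_j$, it follows that
$$\mathbb E\,v_j^*X_jv_j\ge\tfrac h4\,\mathbb E\|v_j\|^2-\tfrac12\,\mathbb E|y_j^*\Delta_j|^2 .$$
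Then (SI.2) gives, after weakening the contraction factor,
$$\mathbb E\|v_{j+1}\|^2\le e^{-h/264}\,\mathbb E\|v_j\|^2+\tfrac38\,\mathbb E|y_j^*\Delta_j|^2. \tag{SI.7}$$

By Lemma 3, $|y_j^*\Delta_j|^2\le2\sqrt\ell\,\tau\,s_j\|y_j\|\,\|\Delta_j\|$. Cauchy–Schwarz and Lemmas 2 and 3 give
$$\sum_je^{h(j-1)/264}\,\mathbb E|y_j^*\Delta_j|^2\le2\sqrt\ell\,\tau\,(8\tau^3J)^{1/2}(20\tau^6J)^{1/2}\le26\sqrt\ell\,\tau^6J .$$
Iterate (SI.7) and use $hp=\ell/2$. ∎

*Proof of (6).* Apply Lemma 1 with $16^a=e^{\ell/1056}$ and take expectations. By (SI.1) and Lemma 4,
$$\mathbb E\|V\|^2\le(1056\log16)\,J+2e^{-\ell/1056}\big(\mathbb E\|V\|^2+26\sqrt\ell\,\tau^6J\big).$$
Recall that $\ell=C_0\log\tau$ and $\tau\ge2$. For $C_0$ large enough, $2e^{-\ell/1056}\le\frac12$ and $e^{-\ell/1056}\sqrt\ell\,\tau^6\le1$. The left side is finite, so $\mathbb E\|V\|^2\le CJ$. ∎

## SI 3. Very Small Ridge and Interpolation

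### SI 3.1 A Bound of Order $\log p$

We use Lemma 3.4 of Tropp (2012). It states that independent bounded random symmetric matrices $Y_i$ satisfy
$$\mathbb E\operatorname{Tr}\exp\Big(\sum_iY_i\Big)\le\operatorname{Tr}\exp\Big(\sum_i\log\mathbb Ee^{Y_i}\Big).$$
For $\|\psi\|\le1$ and real $t$, convexity gives $\log\mathbb Ee^{t\psi\psi^\top}\preceq(e^t-1)\mathbb E\,\psi\psi^\top$.

Fix $b\ge1$ and $\theta,\theta'>0$. Call a mode *high* if $p\lambda_\rho>b$, and *low* otherwise. There are at most $p$ high modes. Subscripts $\mathrm{hi}$ and $\mathrm{lo}$ denote the corresponding components and diagonal blocks.

Let $Z$ be the positive part of the largest eigenvalue of $(1-e^{-\theta})p\Lambda_{\rm hi}-\theta A_{\rm hi}$, with $Z=0$ if there are no high modes. Tropp's inequality gives
$$\mathbb Ee^Z\le1+p,\qquad\mathbb Ee^{\theta'\|A_{\rm lo}\|}\le1+p\exp(be^{\theta'}). \tag{SI.8}$$
For the second bound, subtract $\operatorname{Tr}I$ from both sides of Tropp's inequality and use $e^{tx}-1\le xe^{tb}$ for $0\le x\le b$ and $t>0$. By the definition of $Z$, every vector $v$ satisfies
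$$p\,v^\top\Lambda v\le b\|v\|^2+\frac{\theta\,v_{\rm hi}^\top Av_{\rm hi}+Z\|v_{\rm hi}\|^2}{1-e^{-\theta}}. \tag{SI.9}$$

First take $b=\theta=\theta'=1$. Since $v_{\rm hi}^\top Av_{\rm hi}\le2v^\top Av+2\|A_{\rm lo}\|\|v\|^2$, the variable $Y=1+2Z+4\|A_{\rm lo}\|$ satisfies
$$p\Lambda\preceq4A+YI,\qquad\mathbb Ee^{Y/8}\le Cp. \tag{SI.10}$$
With $y_0=16\log(2p)$, this gives $\mathbb E(Y-y_0)_+\le C/p$. By (1),
$$pE_g\le(4\lambda+y_0)J_p+C\|\bar w\|^2/p .$$
Now use (3) and $\|\bar w\|^2\le(1+p)\,p\mathcal B(p)$. We obtain $\Gamma(p,\lambda)\le C\log(2p)$, which completes the proof of Proposition 3.

### SI 3.2 The Constant One Quarter

Let $\lambda=0$, and write $Q=p\mathcal B(p)=\bar w^\top(I+p\Lambda)^{-1}\bar w$. Keep the variable $Y$ from (SI.10). Since $Ar=0$,
$$\|r\|^2=\bar w^\top r\le\sqrt Q\,\sqrt{r^\top(I+p\Lambda)r}\le\sqrt{Q(1+Y)}\,\|r\| .$$
Consequently
$$p\,r^\top\Lambda r\le Y(1+Y)Q. \tag{SI.11}$$

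Fix $0<\varepsilon<1/2$. Redefine the high and low modes, and $Z$, using
$$b=\varepsilon^{-3},\qquad e^{-\theta}=\varepsilon,\qquad\theta'=2\theta/\varepsilon .$$
By (SI.8), outside an event of probability $O_\varepsilon(p^{-\varepsilon})$,
$$Z\le(1+\varepsilon)\log p,\qquad\theta\|A_{\rm lo}\|\le\varepsilon\log p .$$
By (SI.10), $\mathbb E(1+Y)^4=O(\log^4p)$. So (SI.11) and Cauchy–Schwarz show that the exceptional event contributes $o(Q)$ to $pE_g$, uniformly over all problems.

The identity $Ar=0$ implies $r_{\rm hi}^\top Ar_{\rm hi}=r_{\rm lo}^\top Ar_{\rm lo}\le\|A_{\rm lo}\|\|r\|^2$. Also $\mathbb E\|r\|^2\le Q$ by (3). Hence (SI.9) gives
$$pE_g\le(b+o(1))Q+\frac{\log p}{1-\varepsilon}\Big(\varepsilon Q+(1+\varepsilon)\,\mathbb E\|r_{\rm hi}\|^2\Big). \tag{SI.12}$$

It remains to bound the high part of the residual. Let $p_0=\lceil(1-\varepsilon)p\rceil$. By (3), $J_{p_0}\le Q/(1-\varepsilon)$, and some $p'\in[p_0,p]$ satisfies $E_g(p')\le J_{p_0}/(\varepsilon p)$. Let $r'$ be the residual after the first $p'$ samples. Then
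$$\mathbb E\|r'\|^2\le J_{p_0},\qquad\mathbb E\|r'_{\rm hi}\|^2\le\frac pbE_g(p')\le\varepsilon^2J_{p_0}.$$

The null spaces are nested, so $r=Sr'$ is an orthogonal projection of $r'$. Therefore $\|r-r'/2\|=\|r'\|/2$, and
$$\|r_{\rm hi}\|\le\tfrac12\|r'\|+\tfrac12\|r'_{\rm hi}\| .$$
By Minkowski's inequality,
$$\mathbb E\|r_{\rm hi}\|^2\le\frac{(1+\varepsilon)^2}{4(1-\varepsilon)}\,Q .$$

Substitute this in (SI.12), let $p\to\infty$, and then let $\varepsilon\to0$. This proves $\Gamma(p,0)\le(\frac14+o(1))\log p$.

The bound on $\mathcal M$ follows from Proposition 1. On the source class of Proposition 4,
$$\mathcal B(p)\le p^{-s}\sup_{\xi>0}\frac{\xi^{s-1}}{1+\xi},$$
so (8) gives the upper bound in (7). ∎
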